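\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\ctO}{\tilde{\mathcal{O}}}
\newcommand{\eps}{\epsilon}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\deff}{d_{\text{eff.}}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\hgt}{\operatorname{ht}}
\newcommand{\algo}{\texttt{ZoQL}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem*{remark}{Remark}

\title{Average Reward Reinforcement Learning in Metric Spaces\\ Is Polynomially Harder than Episodic Learning}
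\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider average-reward reinforcement learning (RL) in metric spaces under the assumption on which the episodic theory rests: the optimal action-value function is Lipschitz. Write the regret as $T^{1-1/\deff}$. For bandits and for episodic RL the optimal value is $\deff=d_z+2$, where $d_z$ is the zooming dimension. We prove that this rate is unattainable for average reward. For all sufficiently large integers $d_z$, every algorithm has $\deff\ge d_z+3-C/\log d_z$, where $C$ is an absolute constant, even with two actions and a relative value function of span at most one. We also give a zooming algorithm, \algo, that attains $\deff=d_z+3$ in every dimension without knowing $d_z$. The earlier zooming bound, $\deff=2d_\cS+d_z+3$ for a state space of dimension $d_\cS$, needed ergodicity and a smooth transition kernel. Together, the two results show that as the dimension grows, the price of learning without episodes tends to exactly one dimension.
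\end{abstract}

\section{Introduction}
In reinforcement learning (RL) an agent collects rewards in a Markov decision process (MDP) that it does not know. When the states and actions form a continuum, it has to generalize from the points it has visited to nearby ones. Zooming algorithms do so on a partition that they refine only where near-optimal actions may lie. Their regret has the form $\ctO(T^{1-1/\deff})$,\footnote{$\ctO$ hides polylogarithmic factors in $T/\delta$, and constants that depend on the dimensions, $L$ and $c_z$.} and the effective dimension $\deff$ is governed by the zooming dimension $d_z$, which measures the size of the set of near-optimal state-action pairs.

For bandits, contextual bandits and episodic RL the answer is the same, $\deff=d_z+2$ \citep{ksu,slivkins,cao}. In the episodic case this requires nothing of the dynamics. It is enough that the optimal action-value function $Q^\star$ be Lipschitz. This matters because the metric is chosen by the designer, and it may well predict values while ignoring much of what drives the transitions.

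\citet{kar} carried zooming over to the average-reward criterion. They defined the appropriate $d_z$ and obtained $\deff=2d_\cS+d_z+3$. To do so they assumed a Lipschitz kernel, uniform ergodicity, smooth transition densities and a lower bound on all stationary distributions. Their work leaves open whether the episodic theory carries over in full:
\begin{quote}
\emph{Does a Lipschitz $Q^\star$ suffice for $\deff=d_z+2$ when there are no episodes?}
\end{quote}
Finite MDPs suggest that it should, since there the regret is of order $\sqrt T$ in both settings once the span of the relative value function is bounded. We show that the answer is no, and we determine the loss up to a term that vanishes as the dimension grows.

\subsection{Contributions}
\begin{enumerate}
\item \textit{A Separation from Episodic RL}: Our main result, Theorem~\ref{thm:lb}, shows that on $[0,1]^d$ with two actions and $d$ large, every algorithm has $\deff\ge d+3-C/\log d$. No limit is placed on its computation or memory. The usual lower bounds hide a reward of size $\eps$ among $\eps^{-d}$ cells and make the agent search them once. We make it search the same cells almost $1/\eps$ times, while $Q^\star$ stays fixed.
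\item \textit{A Nearly Matching Algorithm}: \algo\ attains $\deff=d_z+3$ from a Lipschitz $Q^\star$ alone (Theorem~\ref{thm:ub}). This removes the term $2d_\cS$ from the bound of \citet{kar}, along with all of their assumptions on the kernel.
\end{enumerate}

\subsection{Past Works}
\textit{\underline{Lipschitz bandits}}: Zooming is due to \citet{ksu}; see also \citet{bubeck}. \citet{slivkins} extended it to contextual bandits, with a matching lower bound. As far as we know, no lower bound beyond this inherited value $\deff=d_z+2$ was available in our setting.

\textit{\underline{Episodic RL in metric spaces}}: \citet{song}, \citet{sinclair} and \citet{touati} assume a Lipschitz $Q^\star$ and bound the regret through the covering dimension. \citet{cao} replace it by the zooming dimension.

\textit{\underline{Non-episodic RL}}: The minimax regret of finite MDPs is of order $\sqrt T$ \citep{jaksch,zamir}. For continuous states, \citet{ortner}, \citet{qian} and \citet{kar,karpolicy} all assume a continuous kernel. \citet{wei} obtain regret $T^{2/3}$ in finite MDPs by discounted optimistic Q-learning. \citet{dong} show that this method tolerates the aggregation of arbitrary histories into agent states. These two papers are the closest to our upper bound. In finite MDPs the exponent $2/3$ is suboptimal, whereas our lower bound shows that its metric analogue is essentially unavoidable in high dimension.

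\textit{\underline{Borrowed techniques}}: \algo\ combines the discounting of \citet{wei} with the growing batches of \citet{zhang}. As in the corrected version of \citet{cao}, a new cell inherits no samples, and large gaps are absorbed in the manner of \citet{simchowitz}. The lower bound uses chaining, the set systems of \citet{kautz} and the second moment method \citep{ingster}. The idea of encoding many nearly orthogonal patterns in few parameters, at the cost of a small error, comes from the lower bounds of \citet{du}.

\section{Problem Setup}
\textbf{Notation.} We write $[n]=\{1,\dots,n\}$, $x^+=\max\{x,0\}$ and $x\wedge y=\min\{x,y\}$. All distances are in the supremum norm.

The spaces $\cS\subseteq[0,1]^{d_\cS}$ and $\cA\subseteq[0,1]^{d_\cA}$ are compact, and $\bar d=d_\cS+d_\cA$. At time $t$ the agent sees $s_t$ and plays $a_t$. Write $z_t=(s_t,a_t)$. The agent receives a reward $r_t\in[0,1]$ with mean $r(z_t)$, and $s_{t+1}\sim p(z_t,\cdot)$. Both $r$ and $p$ are measurable and unknown. We put $ph(z)=\int h(s')\,p(z,ds')$.

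\begin{assum}[Lipschitz action values]\label{as}
There are a number $J^\star$ and an $L$-Lipschitz function $Q^\star$ on $\cS\times\cA$, where $L\ge1$, that solve the average reward optimality equation
\begin{equation}\label{aroe}
J^\star+Q^\star(z)=r(z)+ph(z),\qquad h(s)=\max_{a\in\cA}Q^\star(s,a).
\end{equation}
\end{assum}

The relative value function $h$ then has span at most $L$, and $J^\star\in[0,1]$ is the optimal average reward from every state. The regret and the suboptimality gap are
\[
\cR(T)=TJ^\star-\sum_{t=0}^{T-1}r_t,\qquad \gap(s,a)=h(s)-Q^\star(s,a).
\]
The hypotheses of \citet{kar} imply Assumption~\ref{as}. Under them \eqref{aroe} has a bounded solution, and $r+ph$ is Lipschitz because $r$ is Lipschitz and $p$ is Lipschitz in total variation.

\textbf{Zooming dimension.} Following \citet{kar}, let $\cZ_\beta=\{z:\gap(z)\le\beta\}$ and fix $c_z\ge2$. The zooming dimension $d_z$ is the least $d'\ge0$ such that, for every $\beta\in(0,1]$, the set $\cZ_\beta$ is covered by at most $c_z\beta^{-d'}$ balls of radius $\beta$. We always have $d_z\le\bar d$. If $\cS=[0,1]^d$ and $\cA=\{0,1\}$ then $d_z=d$, since every state has an action with zero gap.

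\section{Algorithm}
\algo\ (Zooming Q-Learning) runs in epochs. Each epoch has a planning horizon $H$ and discount factor $\gamma=1-1/H$, and maintains a partition of $[0,1]^{\bar d}$ into active cells.

\begin{defn}[Cells]
A cell is a dyadic cube, with boundaries assigned so that the cells of each size partition $[0,1]^{\bar d}$. Its side is $\diam(\zeta)$. Its children are the $2^{\bar d}$ cells of half the side that it contains.
\end{defn}

Every active cell carries a value $Q(\zeta)$. We let $Q_t(z)$ be the value at time $t$ of the active cell containing $z$, and $V_t(s)=\max_{a\in\cA}Q_t(s,a)$.

\textbf{Batches.} The visits to an active cell are divided into batches of sizes $n_1=H$ and $n_{i+1}=\lfloor(1+1/H)n_i\rfloor$. With $\iota=\log(4T/\delta)$, the bonus for a batch of size $n$ is
\[
b(\zeta,n)=2L\sqrt{2\iota/n}+L\diam(\zeta)+L/H .
\]

\textbf{Epoch Duration.} The best $H$ depends on $d_z$. \algo\ starts from a large $H$ and halves it whenever the accumulated discretization error becomes too large.

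\begin{algorithm}[ht]
\caption{Zooming Q-Learning (\algo)}
\begin{algorithmic}
\STATE \textbf{Input} Horizon $T\ge8$, constant $L$, confidence parameter $\delta$.
\STATE \textbf{Initialize} $H=$ the largest power of two not exceeding $T^{1/3}$. Each epoch starts with $S=0$ and the single active cell $[0,1]^{\bar d}$, of value $H+L$.
\FOR{$t=0$ to $T-1$}
\STATE Play $a_t\in\arg\max_aQ_t(s_t,a)$. Let $\zeta_t$ be the active cell containing $z_t$.
\STATE Add $y_t=r_t+\gamma V_t(s_{t+1})$ to the current batch of $\zeta_t$, and add $\diam(\zeta_t)$ to $S$.
\STATE If the batch is full, with size $n$ and mean $\bar y$, set $Q(\zeta_t)\leftarrow\min\{Q(\zeta_t),\bar y+b(\zeta_t,n)\}$.
\STATE If $\zeta_t$ has been played $H^2/\diam(\zeta_t)$ times, replace it by its children. They inherit its value and start at batch $1$.
\STATE If $S>4T/H$, halve $H$ and start a new epoch.
\ENDFOR
\end{algorithmic}
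\end{algorithm}

\section{Regret Analysis}
We state the two theorems and outline their proofs. The appendices contain the complete arguments.

\begin{thm}\label{thm:ub}
Under Assumption~\ref{as}, with probability at least $1-\delta$, the regret of \algo\ is $\ctO(T^{1-1/\deff})$ with $\deff=d_z+3$.
\end{thm}

\begin{proof}[Proof sketch]
Up to a martingale, the regret is the sum of the gaps of the pairs played. By optimism, the gaps in an epoch sum to $\ctO(T/H+S)$. Each cell adds at most $H^2$ to $S$, and only $\ctO(H^{d_z})$ cells matter. Hence $H$ is no longer halved once it is of order $T^{1/(d_z+3)}$. See Appendix~\ref{app:ub}.
\end{proof}

Our main result says that the constant $3$ cannot be lowered.

\begin{thm}\label{thm:lb}
There are absolute constants $d_0$ and $C$ with the following property. Let $d\ge d_0$, and let $T$ be sufficiently large in terms of $d$. For every learning algorithm there is an MDP with $\cS=[0,1]^d$, $\cA=\{0,1\}$ and Bernoulli rewards, satisfying Assumption~\ref{as} with $L=1$, on which with probability at least $1/2$
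\[
\cR(T)\ge T^{1-1/\deff},\qquad \deff=d+3-\frac{C}{\log d}.
\]
\end{thm}

\begin{proof}[Proof sketch]
Step 1: About $\eps^{-d}$ arms are split into $2P$ groups whose values have secret heights. Only the highest remaining group hides a reward $\eps$. When the agent has finished searching that group, the group is withdrawn and the next highest begins to pay. Thus the other groups must be searched again, $P$ times in all. Nesting this scheme to depth $\ell$ yields roughly $P^\ell\approx1/\eps$ searches.

Step 2: Equation \eqref{aroe} must hold with equality in the groups that do not pay. We give them routes to the paying group, along which their secret value is paid out as a hidden reward. This reward is hidden by further copies of the construction. Part of the gain along a route comes from climbing, so these copies need a reward of only $(1-\Omega(1/P))\eps$. For $d\approx P^2$, that leaves room for far more arms than the copies require.

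Step 3: An arm must have almost the same $Q^\star$ whether or not its group is paying. Two set systems arrange this. They let all the repetitions of an arm share one small cube.

Step 4: All other bookkeeping is stored in the low-order digits of the state, where it has almost no effect on $Q^\star$.

Step 5: Deleting every hidden reward changes the law of the interaction by $o(1)$. After the deletion the agent loses $\Omega(\eps/\log(1/\eps))$ per step, for $\eps^{-(d+3)+O(1/\log d)}$ steps. See Appendices~\ref{app:tree}--\ref{app:lb}.
\end{proof}

\begin{remark}[Regarding the scope]
The constant $d_0$ is large, and we have not optimized it. In the hard MDPs every policy reaches one absorbing state within $T+1$ steps, so $Q^\star$ is unique up to an additive constant. Their kernels are discontinuous and their mixing times grow with $T$. Theorem~\ref{thm:lb} therefore makes no claim about the smaller class studied by \citet{kar}.
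\end{remark}

\section{Conclusion}
Under a Lipschitz $Q^\star$, zooming works for average-reward RL with no condition on the dynamics, and gives $\deff=d_z+3$. The episodic value $d_z+2$ cannot be attained in high dimension, and the optimal $\deff-d_z$ tends to $3$. The exact exponent in a fixed dimension remains open, as does the existence of a separation in small dimensions.

\appendix
\bigskip
\noindent\textbf{Organization of the Appendix.} Appendix~\ref{app:ub} proves Theorem~\ref{thm:ub}. The remaining appendices prove Theorem~\ref{thm:lb} and have their own notation. Appendix~\ref{app:tree} builds a tree with secret values. Appendix~\ref{app:proc} defines a controlled process on it and verifies the optimality equation. Appendix~\ref{app:emb} realizes the process as an MDP on the cube. Appendix~\ref{app:lb} bounds the regret from below.

\section{Regret of \algo}\label{app:ub}
Normalize $0\le Q^\star\le L$. For a given epoch, let $G$ be the sum of $\gap(z_t)$ over its steps, and let $S$ be the sum of $\diam(\zeta_t)$.

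\begin{lemma}\label{lem:epoch}
There is $\Gamma\ge1$, with $\Gamma=O(2^{\bar d}L\sqrt\iota)$, such that with probability at least $1-\delta/2$ every epoch satisfies $G\le\Gamma(T/H+S)$.
\end{lemma}

\begin{proof}
Put $\tilde Q=Q^\star+HJ^\star$, $\tilde h=h+HJ^\star$ and $D_t=(V_t-\tilde h)(s_{t+1})$. By \eqref{aroe},
\[
y_t=\tilde Q(z_t)-ph(z_t)/H+\gamma D_t+\xi_t,
\]
where $\xi_t=r_t-r(z_t)+\gamma(h(s_{t+1})-ph(z_t))$ is a martingale difference bounded by $2L$. The cell and the size of a batch are known at its first step. Apply Azuma's inequality to each batch, with a union bound over the $T$ possible first steps. With probability at least $1-\delta/2$, every full batch, of size $n$ in a cell $\zeta$, then satisfies
\begin{equation}\label{batch}
|\bar y-\tilde Q(z)-\gamma\bar D|\le b(\zeta,n)\qquad\text{for all }z\in\zeta\cap(\cS\times\cA),
\end{equation}
where bars denote batch means. We work on this event. Induction on $t$ gives $0\le\tilde Q\le Q_t\le H+L$, so $D_t\ge0$.

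Because $a_t$ is greedy, $\gap(z_t)+(V_t-\tilde h)(s_t)=(Q_t-\tilde Q)(z_t)$. In the first batch of a cell this is at most $H+L$. In batch $i\ge2$ it is at most $\gamma\bar D+2b(\zeta_t,n_{i-1})$ by \eqref{batch}, with $\bar D$ taken over batch $i-1$. Since $\gamma n_i\le n_{i-1}$, each $D_t$ receives total weight at most one when we sum over the epoch. If $N$ cells are created in the epoch, then
\[
G\le\sum_t\big[D_t-(V_t-\tilde h)(s_t)\big]+NH(H+L)+2\sum_{t\text{ in a batch }i\ge2}b(\zeta_t,n_{i-1}).
\]
The first sum is at most $H+L+\sum_t(V_t-V_{t+1})(s_{t+1})$, where $V_{t+1}$ is taken before any restart. This is at most $(H+L)(N+1)$, since the value of each cell falls by at most $H+L$ in total.

For the last sum, the steps with $n_{i-1}\ge H^2$ contribute at most $T/H$ to $\sum_tn_{i-1}^{-1/2}$. We have $n_{i+1}\ge(1+\frac1{2H})n_i$, so the other steps contribute at most $\sum_{n_i<H^2}2\sqrt{n_i}\le12H^2$ per cell. Therefore $G=O(L\sqrt\iota)\,(H^2N+T/H+S)$.

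A cell that is split has added $H^2$ to $S$, so $H^2N\le H^2+2^{\bar d}S$. Finally, $H^2\le T/H$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ub}}
\begin{proof}
Fix an epoch and divide its steps into three kinds.
\begin{itemize}
\item Steps with $\gap(z_t)\ge2\Gamma\diam(\zeta_t)$ contribute at most $G/(2\Gamma)$ to $S$.
\item Steps with $\diam(\zeta_t)<1/H$ contribute at most $T/H$.
\item Every other step uses a cell of some side $w\ge1/H$ that meets $\cZ_{2\Gamma w}$.
\end{itemize}
For each $w$ there are at most $c_z(6\Gamma)^{\bar d}w^{-d_z}$ cells of the third kind. Indeed, if $2\Gamma w\le1$, a ball of radius $2\Gamma w$ meets at most $(6\Gamma)^{\bar d}$ cells of side $w$. Otherwise there are at most $(2\Gamma)^{\bar d}$ such cells altogether. Each cell contributes at most $H^2$ to $S$.

With $X=c_z(6\Gamma)^{\bar d}(1+\log_2T)H^{2+d_z}$, Lemma~\ref{lem:epoch} now gives $S\le\frac12(T/H+S)+T/H+X$, that is, $S\le3T/H+2X$. So $H$ is halved only if $2X>T/H$. The last horizon $H_f$ therefore satisfies $1/H_f=\ctO(T^{-1/(d_z+3)})$. Every epoch has $S\le5T/H$ and hence $G\le6\Gamma T/H$. The gaps of all epochs thus sum to at most $12\Gamma T/H_f$.

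By \eqref{aroe},
\[
\cR(T)=\sum_t\gap(z_t)+h(s_T)-h(s_0)+\sum_t\big[r(z_t)-r_t+ph(z_t)-h(s_{t+1})\big].
\]
The last sum is $O(L\sqrt{T\iota})$ with probability at least $1-\delta/2$.
\end{proof}

\section{A Tree with Secret Values}\label{app:tree}
From now on $d$ exceeds an absolute constant, and the integer $\ell$ is large in terms of $d$. Positive constants that depend only on $d$ are written $c_d$ and $C_d$, and $o(1)$ refers to $\ell\to\infty$. Set
\[
P=\lfloor\sqrt d\rfloor,\quad M=1600P,\quad \rho=\frac8M,\quad \beta=1-\frac1{20P},\quad R=M^\ell,\quad \eps=R^{-1-3\log_2M/\sqrt d}.
\]
Let $k^\star$ be the power of two in $[\log_2R/\sqrt d,\ 2\log_2R/\sqrt d)$, and let $\tau_j=M^{j+k^\star}$. Then
\begin{equation}\label{params}
k^\star\le\ell,\qquad R^{-2}\le\eps\le R^{-1},\qquad \eps\tau_\ell\le R^{-2/\sqrt d},\qquad 4^{-k^\star}\le R^{-2/\sqrt d}.
\end{equation}
We write $k^-=\lfloor k/2\rfloor$. The hard instance depends on a random \emph{secret}, whose parts we introduce as they are needed.

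\subsection{The Tree}
Nothing in this subsection depends on the secret. By induction on $j$ we define the subtree $\cT(v)$ rooted at a node $v$ of \emph{level} $j$. At the same time we define partitions $\cC_n(v)$ of $\cT(v)$ for $n\ge0$, with a fixed representative in each class. The partition $\cC_0(v)$ has one class, represented by $v$.

A node of level $0$ is a leaf. A node $v$ of level $j\ge1$ has the following children.
\begin{itemize}
\item There are $2P$ \emph{main} children, of level $j-1$. For a main child $w$ and $x\in\cT(w)$, let $[x]_n$ be the representative of the class of $x$ in $\cC_n(w)$.
\item For each main child $w'$ there is an \emph{entry} child of level $j-1$, with \emph{target} $w'$.
\item For all main children $w,w'$, each $k\in\{0,1,2,4,\dots,k^\star\}$ and each representative $y$ of $\cC_k(w)$, there is a \emph{bridge} child $(w,w',k,y)$. It has level $(j-1-k)^+$, target $w'$ and \emph{stage} $k$.
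\end{itemize}
Main and entry children have stage $0$. Entry and bridge children are called \emph{auxiliary}. For $n\ge1$, the classes of $\cC_n(v)$ are:
\begin{enumerate}
\item[(i)] the singleton $\{v\}$;
\item[(ii)] for each child $z$ of stage $k<n$, the classes of $\cC_{n-1-k}(z)$;
\item[(iii)] the unions of the subtrees of those children $(w,w',k,y)$ with $k\ge n$ that share the same $(w,w',k\wedge2n,[y]_{n-1})$.
\end{enumerate}

The root has level $\ell$. Each node has a \emph{volume} $\mu$ and a \emph{scale} $\sigma$, equal to $1$ and $\eps$ at the root. A main child of $v$ has volume $\mu_v/(4P)$ and scale $\sigma_v$. An auxiliary child of stage $k$ has volume $\mu_v(192P^2)^{-(k+1)}$ and scale $\sigma_v\beta^{k+1}$.

\begin{lemma}\label{lem:count}
The volumes of the leaves sum to at most $1$. Every leaf $x$ has $\mu_x\ge R^{-4}$ and $R^{-3}\le\sigma_x\le\eps$. In particular, there are at most $R^4$ leaves.
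\end{lemma}

\begin{proof}
Let $a_0=1$ and $a_n=24P^2\sum_{k<n}a_ka_{n-1-k}$. This is the Catalan recursion, so $a_n\le(96P^2)^n$. In (iii), $k\wedge2n$ takes at most two values. By induction on the level,
\[
|\cC_n(v)|\le1+4Pa_{n-1}+4P^2\Big(\sum_{k<n}a_ka_{n-1-k}+2a_{n-1}\Big)\le a_n .
\]
Hence the volumes of the children of $v$ sum to at most $\mu_v\big(\frac12+\frac{2P+8P^2}{192P^2}\big)\le\mu_v$.

Along the path to a leaf, every step except the last lowers the level by exactly $k+1$. So the numbers $k+1$ sum to at most $\ell+k^\star\le2\ell$. The remaining bounds follow from $192P^2\le M^2$ and $\beta^2\ge1/M$.
\end{proof}

\textbf{Jump laws.} Each node $x$ has a measure $q_x$ on nodes, of total mass $\Pi_x$. It is zero at the root. For $v$ of level $j\ge1$ put
\[
\pi_0=1/\tau_j,\qquad \pi_k=1/\big(48\cdot2^k\rho^{k^-}\tau_{j-1}\big)\quad(k=1,2,4,\dots,2k^\star).
\]
A main child of $v$ inherits $q_v$. An auxiliary child $z$ of stage $k$ has $q_z=q_v+\pi_k\delta_{z^\sharp}$. Its \emph{successor} $z^\sharp$ is its target if $k=0$. If $z=(w,w',k,y)$ with $k\ge1$, then $z^\sharp=(w,w',k^-,[y]_{k^-})$.

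For $k\ge1$ we have $\pi_k\le M^{k^-}/(96\tau_{j-1})\le1/96$ and $k^-\le k-1$. By induction from the root, all masses are at most $1$, and
\begin{equation}\label{mass}
\Pi_v\le2/\tau_{j+1}\quad\text{for every node $v$ of level }j\ge1 .
\end{equation}

\subsection{Ranks and Values}
A \emph{ranking} of a non-leaf node gives the ranks $1,\dots,P$ to $P$ distinct main children, and the rank $P+1$ to the others. An \emph{index} of a node $x$ is a vector with one entry in $[P+1]$ for each main edge on the path from the root to $x$. A node has at most $R$ indices. The secret contains an independent uniform ranking for every non-leaf node and each of its indices.

The \emph{true index} $\bi^\star_x$ is defined from the root down, and the \emph{true ranking} of $v$ is the one attached to $\bi_v^\star$. The root has the empty index. An auxiliary child of $v$ inherits $\bi^\star_v$. A main child appends its true rank to $\bi^\star_v$.

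We now assign \emph{values} $V_x$ from the root down, starting with value $0$ at the root. The \emph{demand} of $x$ is
\begin{equation}\label{demand}
u_x=\eps+\sum_yq_x(y)(V_x-V_y).
\end{equation}
It is the reward needed to offset a cost $\eps$ followed by a jump with law $q_x$.

Let $v$ have level $j\ge1$, and put
\[
\lambda=u_v\tau_{j-1},\qquad D=400\lambda,\qquad U(\xi)=u_v+\Pi_v(\xi-V_v).
\]
Entry children of $v$ have value $V_v$. A main child $w$ of true rank $i$ has value $V_v+g_w$, where $g_w=(P+2-i)D$. For main children $w,w'$ let $o_{ww'}=(g_w-g_{w'}+D)^+$, and define affine maps by
\begin{equation}\label{Phi}
\Phi_{2k^\star}(\xi)=\xi-o_{ww'},\qquad
\Phi_{k^-}(\xi)=\Phi_k(\xi)+\frac{U(\Phi_k(\xi))}{\pi_k}-12\lambda\rho^{k^-}\quad(k=2k^\star,\dots,4,2,1).
\end{equation}
The bridge child $(w,w',k,y)$ has value $\Phi_k(V_y)$.

\textbf{Locks.} We need one more kind of object, which is not a node of the tree. Take $v,w,w'$ as above, a leaf $x\in\cT(w)$ and a number $\phi\in[0,1]$. A \emph{lock} $z$ with these data has stage $2k^\star$, successor $z^\sharp=(w,w',k^\star,[x]_{k^\star})$ and jump law $q_v+\pi_{2k^\star}\delta_{z^\sharp}$. Its value is
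\begin{equation}\label{lock}
V_z=V_x-(1-\phi)u_x-o_{ww'},
\end{equation}
and its demand is given by \eqref{demand}.

Thus a lock and its successors lead from $x$ to $w'$ through coarser and coarser approximations of $V_x$. The next lemma shows that the demands along this route are nonnegative and small.

\begin{lemma}\label{lem:val}
Let $v$ have level $j\ge1$. For every secret the following hold.
\begin{enumerate}
\item[(a)] For $x\in\cT(v)$, we have $0\le u_x\le e^{2\Pi_v\tau_j}u_v\sigma_x/\sigma_v\le2u_v$ and $|V_x-V_v|\le u_v\tau_j$.
\item[(b)] The values in a class of $\cC_n(v)$ differ by at most $2u_v\tau_j\rho^n$.
\item[(c)] Every lock $z$ of $v$ has $0\le u_z\le4^{-k^\star}u_v$ and $|V_z-V_v|\le u_v\tau_j$.
\end{enumerate}
In particular, every node has $0\le u_x\le\sigma_x$ and $|V_x|\le\eps\tau_\ell$.
\end{lemma}

\begin{proof}
We prove (a)--(c) by induction on $j$ under the hypothesis $u_v\ge0$. Applying (a) at the root, where $u=\eps$ and $\Pi=0$, then gives this hypothesis everywhere, together with the last sentence. A leaf satisfies (a) and (b) trivially, without the exponential factor.

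Note that $u_v\tau_j=M\lambda$ and $D\le g_w\le M\lambda/2$. By \eqref{mass}, $2\Pi_v\tau_j\le4/M$, and
\begin{equation}\label{U}
|U(\xi)-u_v|\le2u_v/M\quad\text{whenever }|\xi-V_v|\le M\lambda .
\end{equation}
An auxiliary child or lock $z$ of stage $k$ has $u_z=U(V_z)+\pi_k(V_z-V_{z^\sharp})$.

\emph{Main children.} Here $0\le u_w=U(V_w)\le(1+\Pi_v\tau_j)u_v$ and $\Pi_w=\Pi_v$. The induction hypothesis gives the demand bounds of (a) on $\cT(w)$. It also shows that the values in $\cT(w)$ are within $2\lambda$ of $V_w$, and that they differ by at most $4\lambda\rho^n$ on a class of $\cC_n(w)$.

\emph{The maps $\Phi_k$.} Since $\sum_{k\ge1}1/\pi_k\le100\tau_{j-1}$, every $\Phi_k$ has slope in $[1,2]$. Let $|\xi-V_w|\le4\lambda$. We claim that
\begin{equation}\label{offset}
0\le\Phi_k(\xi)-(\xi-o_{ww'})\le200\lambda(4\rho)^k,\qquad|\Phi_k(\xi)-V_v|\le(M/2+204)\lambda .
\end{equation}
The first bound implies the second, because $g_w-o_{ww'}=g_w\wedge(g_{w'}-D)\in[0,M\lambda/2]$. Given the second bound at stage $k$, \eqref{U} shows that $\Phi_{k^-}(\xi)-\Phi_k(\xi)$ lies in $[0,96\cdot2^k\rho^{k^-}\lambda]$. The upper end is $96(4\rho)^{k^-}\lambda$ for $k\ge2$, and $192\lambda$ for $k=1$. Summing these increments proves \eqref{offset} by downward induction on $k$.

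\emph{Stages $k\ge1$, including locks.} Write $V_z=\Phi_k(\xi)$ and $V_{z^\sharp}=\Phi_{k^-}(\xi')$. For a bridge child, $|\xi-\xi'|\le4\lambda\rho^{k^-}$. For a lock, $\xi=V_x-(1-\phi)u_x$ and $u_x\le2u_v\le2\lambda\rho^{k^\star}$, so $|\xi-\xi'|\le6\lambda\rho^{k^-}$. By \eqref{Phi} and the bound on the slope,
\[
u_z=\pi_k\big(12\lambda\rho^{k^-}+\Phi_{k^-}(\xi)-\Phi_{k^-}(\xi')\big)\in\big[0,\ 24\pi_k\lambda\rho^{k^-}\big]=\big[0,\ 2^{-k-1}u_v\big].
\]
With \eqref{offset}, this proves (c).

\emph{Auxiliary children of stage $0$.} For an entry child, $V_{z^\sharp}-V_z=g_{w'}$. For a bridge child, \eqref{offset} shows that $V_{z^\sharp}-V_z$ equals $\max\{g_{w'}-g_w,D\}$ minus a number in $[0,200\lambda]$. In both cases it lies in $[200\lambda,M\lambda/2]$. By \eqref{U},
\[
0\le u_z\le\Big(1+\frac2M-\frac1{8P}\Big)u_v\le\Big(1-\frac1{10P}\Big)u_v .
\]

So every auxiliary child $z$ of stage $k$ has $0\le e^{4/M}u_z\le\beta^{k+1}u_v$. The induction hypothesis gives the demand bounds of (a) on $\cT(z)$. It also shows that the values in $\cT(z)$ are within $\lambda M^{-k}$ of $V_z$. Hence all values in $\cT(v)$ are within $(M/2+205)\lambda\le M\lambda$ of $V_v$, which completes (a).

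\emph{Classes.} The case $n=0$ of (b) follows from (a). For $n\ge1$ the required bound equals $16\lambda\rho^{n-1}$. A class of type (ii) is a singleton if $z$ is a leaf. Otherwise its values differ by at most $4\lambda M^{-k}\rho^{n-1-k}\le4\lambda\rho^{n-1}$.

In a class of type (iii), each value is within $\lambda\rho^{n-1}$ of some $\Phi_k(V_y)$, and the numbers $V_y$ differ by at most $4\lambda\rho^{n-1}$. If the class has a single stage $k<2n$, the slope bound gives a total of $10\lambda\rho^{n-1}$. If its stages are at least $2n$, then \eqref{offset} and $200(4\rho)^{2n}\le\rho^{n-1}$ give a total of $7\lambda\rho^{n-1}$.
\end{proof}

\section{The Controlled Process}\label{app:proc}
\subsection{Runs}
Each node performs \emph{runs}, at most one for each of its indices. The root performs a single run.

When a non-leaf node $v$ starts a run with index $\bi$, its auxiliary children start runs with index $\bi$. The node then goes through phases $1,\dots,P$, using the ranking attached to $(v,\bi)$.
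\begin{itemize}
\item At the start of phase $i$, the runs of the main children from the previous phase are abandoned. Each main child of rank at least $i$ becomes \emph{active} and starts a run with index $(\bi,i)$.
\item A main child whose run is completed becomes inactive. If its rank is $i$, the phase ends.
\item The run of $v$ is \emph{completed} when phase $P$ ends, or when the run of an auxiliary child is completed.
\end{itemize}
Completion at a leaf is defined in the next subsection.

A run is \emph{real} if its index is the true index, and \emph{fake} otherwise. A node is \emph{live} if every edge on its path from the root leads to an active main child or to an auxiliary child with an active target. A lock is \emph{available} at a live leaf $x$ if it is built from $x$, a main edge $v\to w$ on the path to $x$, and an active main child $w'$ of $v$.

\begin{lemma}\label{lem:menu}
Fix a live leaf $x$ and $\phi\in[0,1]$. If the run of $x$ is fake, the largest value of an available lock is $V_x-(1-\phi)u_x$. If the run is real, every available lock has value at most $V_x-u_x$.
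\end{lemma}

\begin{proof}
Suppose the run is fake. Take the main edge $v\to w$ nearest the root at which the current phase $i$ differs from the true rank of $w$. The run of $v$ is real, so it uses the true ranking. As $w$ is active, its rank exceeds $i$. The child $w'$ of rank $i$ is active and has $o_{ww'}=0$. The claim follows from \eqref{lock}.

Suppose the run is real. Then on every main edge $v\to w$ of the path, $w$ has the smallest true rank among the active children. So $o_{ww'}\ge D\ge2u_v\ge u_x$ for every active $w'$.
\end{proof}

\subsection{Search Trees}
Let $b$ be the power of two in $[6d^2,12d^2)$, and put $B=2^b$ and $K=\lceil R^{2/d}\rceil$. Each leaf $x$ owns a complete $B$-ary \emph{search tree} of depth $m=m_x$, the largest integer with $B^m\le\mu_x\sigma_x^{-d}R^{-6/d}$. By Lemma~\ref{lem:count},
\begin{equation}\label{m}
R^{d/2}\le B^m\le R^{3d},\qquad 4^m\le R^{1/d},\qquad b^m\le R .
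\end{equation}
We call its elements \emph{vertices} and its root the \emph{top}. The bottom vertices are \emph{arms}, and $\hgt(\nu)$ is the distance from a vertex $\nu$ to the bottom.

For every index of $x$ and every non-arm vertex, the secret contains an independent uniform partition of the children of that vertex into \emph{blocks} of size $b$. A run of $x$ uses the partitions attached to its index, and starts with nothing spent. An arm is \emph{spent} after $N_x=\lfloor1/(8b\sigma_x^2)\rfloor$ pulls. Any other vertex is spent as soon as all the members of one of its blocks are spent. The run is completed when the top is spent.

The secret also specifies the \emph{good} vertices. The top is good. For each good non-arm vertex, one block of its partition for the index $\bi_x^\star$ is chosen uniformly and independently, and the members of that block are good. There are at most $2R$ good vertices.

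We use the following fact of \citet{kautz}. For integers $N\ge2$ and $k\ge2$, there are $N$ subsets of equal size in a ground set of at most $(2k\lceil\log_2N\rceil)^2$ elements, any two of which share at most a fraction $1/k$ of their elements. (Take the graphs of polynomials of degree less than $\lceil\log_2N\rceil$ over a prime field of size between $k\lceil\log_2N\rceil$ and twice that.) For each leaf we fix two such families, independently of the secret:
\begin{itemize}
\item sets $F_\bi$, one for each index, with $k=K$ and a ground set of size at most $R^{5/d}$;
\item sets $E_\nu$, one for each vertex, with $k=2RK$ and a ground set of size at most $R^3$.
\end{itemize}
Let $F^\star=F_{\bi_x^\star}$, and let $E^\star$ be the union of the sets $E_\nu$ over good $\nu$. If $\nu$ is not good, at most a fraction $1/K$ of $E_\nu$ lies in $E^\star$. For $0\le n\le m$ define
\[
\phi(f,e,n)=\begin{cases}0&\text{if }f\in F^\star,\\ 1&\text{if }f\notin F^\star\text{ and }e\in E^\star,\\ n/K&\text{otherwise.}\end{cases}
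\]
Here $f$ may also be an extra symbol $\bot\notin F^\star$.

For every $(x,v,w')$ and every $(f,e,n)$ we create one lock, with $\phi=\phi(f,e,n)$. The secret gives each lock an independent uniform \emph{key} of $m^\circ=\lceil\log_2(R^2\eps^{-d})\rceil$ bits.

\subsection{Moves}
The agent has two actions. It chooses from a list by repeated halving, one step per halving and at least one step in all. Rewards are Bernoulli and do not influence transitions. Their mean is $1/2$ unless stated otherwise. The process begins with an arrival at the root.
\begin{enumerate}
\item \emph{Arrival at a node.} The node is replaced by its entry child whose target is the first active main child. This is repeated until a leaf $x$ is reached, and the agent is placed at the top of the search tree of $x$. This takes no time and does not change the value $V$.
\item \emph{At a vertex $\nu$.} If $\nu$ is the top or an arm, then $f=\bot$. Otherwise $f$ is drawn uniformly from $F_\bi$, where $\bi$ is the index of the current run. The agent chooses an unspent child of $\nu$, or chooses to \emph{stop}. Stopping at an arm is a pull. A pull of a good arm in a real run has mean reward $1/2+u_x$.
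\item \emph{Menu.} When the agent stops at $\nu$, an element $e$ is drawn uniformly from $E_\nu$. The agent then chooses the jump step of $x$, or one of the available locks with parameters $(f,e,\hgt(\nu))$.
\item \emph{At a lock $z$.} The agent enters $m^\circ$ bits. If they equal the key, the last of these steps has mean reward $1/2+u_z$. The jump step of $z$ follows in either case.
\item \emph{Jump step of a leaf or lock $z$.} The mean reward is $1/2-\eps$. The agent arrives at node $y$ with probability $q_z(y)$. With the remaining probability it starts again at $z$.
\item \emph{Reset.} When the top of a search tree becomes spent, the completion is not registered at once. The next time the agent would be placed at the top of some leaf $x$, it enters the reset state of $x$ instead. Each step there has mean reward $1/2+R^{-6}V_x$, and ends the reset with probability $R^{-6}$. At that moment the completion and all its consequences are registered, and the agent arrives at the root. If the run of the root is completed, the agent enters an absorbing terminal state instead.
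\end{enumerate}
The active sets change only at the end of a reset. The jump law of a live leaf or of an available lock is supported on live nodes. Hence the agent visits only live nodes.

At each step the agent observes a \emph{tag}.
\begin{itemize}
\item At a vertex, the tag consists of $x,\nu,f$, the remaining list, the index $\bi$, and the set of spent vertices within $3d^2+1$ generations below $\nu$.
\item At a menu, it consists of $x,f,e,\hgt(\nu)$ and the remaining list.
\item At a lock, it consists of the name $(x,v,w',f,e,n)$ of the lock and the bits entered so far.
\item Each jump step, each reset state and the terminal state has a tag of its own.
\end{itemize}
A \emph{history} is a sequence of tags and actions that ends in a tag. It is \emph{possible}, for a given secret, if it can occur with positive probability.

\begin{lemma}\label{lem:bell}
For every secret there is a function $\hat Q(\omega,a)$ of possible histories and actions, with $|\hat Q|\le3\eps\tau_\ell$, that has the following properties.
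\begin{enumerate}
\item[(a)] $\frac12+\hat Q(\omega,a)=\bE\big[r_t+\max_{a'}\hat Q(\omega',a')\mid\omega,a\big]$, where $\omega'$ is the next history.
\item[(b)] At the vertices of a leaf $x$, $\hat Q\in[V_x-u_x,V_x]$. At a lock $z$, $\hat Q\in[V_z-u_z,V_z]$.
\item[(c)] If two histories end in the same tag, their values $\hat Q(\cdot,a)$ differ by at most $R^{-6d}$.
\item[(d)] If they end at a vertex of $x$ other than the top, in tags that differ only in the index, their values differ by at most $2\sigma_x(m+1)/K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a leaf $x$, its current run and the set of spent vertices. In a real run, let $S(\nu,f)$ be the indicator that $\nu$ is a good arm. In a fake run, let it be the average of $\phi(f,e,\hgt(\nu))$ over $e\in E_\nu$. For unspent $\nu$ put
\[
W(\nu)=\bE_f\max\Big\{S(\nu,f),\ \max_{\nu'\text{ an unspent child of }\nu}W(\nu')\Big\}\in[0,1].
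\]

\emph{Real runs.} An unspent good vertex that is not an arm has an unspent good child, because its good children form a block. Hence $W(\nu)$ is the indicator that $\nu$ is good.

\emph{Fake runs.} Let $c(\nu)=S(\nu,\bot)$. Then $c(\nu)=1$ for good $\nu$. For other $\nu$ we have $\hgt(\nu)/K\le c(\nu)\le(\hgt(\nu)+1)/K$. A vertex that is not good has no good descendant, so $c$ does not increase down the tree, and $W\le c$. It follows that $W=c$ at the top and at the arms. At the other vertices,
\begin{equation}\label{W}
W(\nu)=(1-\eta)c(\nu)+\eta\max_{\nu'}W(\nu'),\qquad\eta=|F_\bi\cap F^\star|/|F_\bi|\le1/K .
\end{equation}

In both cases $W(\text{top})=1$, and $W(\nu)$ is within $(m+1)/K$ of the indicator that $\nu$ is good. Also, for $\nu$ other than the top, $S(\nu,f)$ is within $(m+1)/K$ of the indicator that $\nu$ is good and $f\notin F^\star$. In a real run this holds because $f\in F^\star$ at every vertex other than the top and the arms.

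\emph{Definition of $\hat Q$.}
\begin{itemize}
\item It is $0$ at the terminal state, $V_x$ at the reset state of $x$, and $V_z-u_z$ at the jump step of $z$.
\item At a lock $z$, it is $V_z$ if the bits entered, including the action, are a prefix of the key. Otherwise it is $V_z-u_z$.
\item When the agent halves a list, it is the largest value of an option that is kept. At a menu, the options have values $V_x-u_x$ and $V_z$. At a vertex, a child $\nu'$ has value $V_x-u_x+u_xW(\nu')$, and stopping has value $V_x-u_x+u_xS(\nu,f)$.
\end{itemize}

\emph{Verification.} Since $W(\text{top})=1$, an arrival at a node $y$ has value $V_y$, whether or not a reset intervenes. The start of a lock $z$ has value $V_z$. So (a) holds at jump steps by \eqref{demand}. It is immediate at resets, at locks, at the terminal state and within lists.

It remains to check the step at which the agent stops. By Lemma~\ref{lem:menu}, the menu has value $V_x-u_x+u_x\phi$ in a fake run and $V_x-u_x$ in a real run. Averaging over $e$ and adding the extra reward of a pull gives $V_x-u_x+u_xS(\nu,f)$ in both cases. This proves (a).

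Part (b) holds by definition, and the bound on $|\hat Q|$ follows from Lemma~\ref{lem:val}. Part (d) follows from the two indicator approximations and $u_x\le\sigma_x$. Finally, the tag determines $\hat Q$ except at vertices in fake runs. There, iterating \eqref{W} shows that the spent vertices not recorded in the tag change $\hat Q$ by at most $K^{-3d^2}\le R^{-6d}$. This proves (c).
\end{proof}

\section{Realization on the Cube}\label{app:emb}
\begin{lemma}\label{lem:emb}
The tags can be placed at distinct interior points of $[0,1]^d$, independently of the secret, so that the following holds. For every secret and any two possible histories with different final tags, the values $\hat Q(\cdot,a)$ differ by at most the distance between these tags.
\end{lemma}

\begin{proof}
We group the tags. For each leaf, the tags at its non-top vertices form one group. For each lock, the tags at that lock form one group. Every other tag is a group by itself.

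A menu list is a subset of at most $2P\ell+1$ options determined by $(x,f,e,n)$, and $4^{P\ell}\le R^{\sqrt d/2}$. There are at most $R^9$ tuples $(x,f,e,n)$. Hence there are at most $R^{\sqrt d}$ groups other than the leaf groups.

Cubes of total volume at most $2^{-d}$ can be packed in $[0,1]^d$: round their sides up to powers of two and place them in dyadic position, largest first. Pack a cube of volume $2^{-d-1}\mu_x$ for each leaf group, and one of volume $2^{-d-1}R^{-\sqrt d}$ for each other group. Place each group in the concentric cube of half the side. Different groups are then at distance at least $R^{-1/\sqrt d}/8$. By \eqref{params}, this exceeds $6\eps\tau_\ell$.

Within a lock, $\hat Q$ varies by at most $\eps R^{-2/\sqrt d}$, by Lemma~\ref{lem:val}(c) and \eqref{params}. A grid of this spacing in its cube has at least $c_d\eps^{-d}R^{\sqrt d}\ge2^{m^\circ}$ points, which suffices.

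The cube of a leaf $x$ contains $c_d\mu_x\sigma_x^{-d}$ small cubes of side $\sigma_x$ at mutual distance at least $\sigma_x$. If the index is ignored, the group has at most $C_dB^mR^{5/d}\le C_d\mu_x\sigma_x^{-d}R^{-1/d}$ tags. So each of these receives its own small cube. By Lemma~\ref{lem:bell}(b), tags in different small cubes are far enough apart.

Within a small cube, place the at most $R$ versions of the tag, one for each index, on a grid of spacing $\sigma_xR^{-1/d}$. This spacing exceeds $2\sigma_x(m+1)/K$, so Lemma~\ref{lem:bell}(d) completes the proof.
\end{proof}

\begin{lemma}\label{lem:mdp}
Let $T\le R^{3d}$. For every secret there is an MDP on $[0,1]^d\times\{0,1\}$ that satisfies Assumption~\ref{as} with $L=1$ and $J^\star=1/2$, and has the following property. During the first $T$ steps its state is an encoding, independent of the secret, of the history of the controlled process. Its transitions are those of the process, and its mean rewards differ from those of the process by at most $4T^{-2}$.
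\end{lemma}

\begin{proof}
For each tag that ends a possible history, choose one such history $\omega$, and set $Q^\star(\cdot,a)=\hat Q(\omega,a)$ at the point of that tag. By Lemma~\ref{lem:emb} this is $1$-Lipschitz. A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant \citep{mcshane}. Extend $Q^\star(\cdot,a)$ to the cube and clip it to $[-1/8,1/8]$. The two actions are at distance $1$, so $Q^\star$ is $1$-Lipschitz on $\cS\times\cA$.

Give every history with at most $T$ actions, possible or not, its own point within $T^{-2}$ of its final tag. Fix one further point $s_\infty$. From the point of a possible history with fewer than $T$ actions, let $p$ follow the controlled process. From every other point, let it lead to $s_\infty$. Define
\[
r=\tfrac12+Q^\star-ph\in[\tfrac14,\tfrac34],
\]
so that \eqref{aroe} holds everywhere. At the point of a possible history, $|Q^\star-\hat Q|\le T^{-2}+R^{-6d}\le2T^{-2}$ by Lemma~\ref{lem:bell}(c). The claim about the rewards follows from Lemma~\ref{lem:bell}(a).
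\end{proof}

\section{Regret Lower Bound}\label{app:lb}
For a node $v$ of level $j$ put
\[
\theta_v=\mu_v\sigma_v^{-d}\eps^{-2}R^{-8/d}(P/8)^j .
\]
Let $\theta=\eps^{-(d+2)}R^{-8/d}(P/8)^\ell$ be its value at the root. Given $T$, take the least $\ell$ with $\theta\ge10T$. Since $\theta$ is geometric in $\ell$,
\begin{equation}\label{T}
R^d\le c_d\theta\le T\le\eps^{-(d+2)}R\le R^{3d}.
\end{equation}
Fix a learning algorithm and draw the secret at random. The \emph{null process} has the same transitions as the controlled process. Its mean reward is $1/2-\eps$ at jump steps and $1/2$ at all other steps. It uses the secret only to decide when phases end and when vertices are spent.

\begin{lemma}\label{lem:long}
The null process reaches the terminal state by time $T$ with probability at most $1/10$.
\end{lemma}

\begin{proof}
Let $A_v$ be the expected number of runs of $v$ completed by time $T$. Let $X_v$ be the expected number of pulls made in the leaves of $\cT(v)$ by time $T$. We show that $A_v\le X_v/\theta_v$. At the root this gives the bound $T/\theta\le1/10$.

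\emph{Leaves.} Fix a non-arm vertex $\nu$ and an index. Condition on all the randomness except the partition of the children of $\nu$ for this index. Consider the trajectory in which $\nu$ is never declared spent in this run, stopped at time $T$ or when all its children are spent. Suppose that $n$ of its children become spent in this run, and extend their order to all $B$ children. Let $\tau$ be the first position in this order at which a block is complete.

The actual trajectory agrees with this one until $\nu$ is spent. So $\nu$ is spent exactly when $\tau\le n$, and $\tau\wedge n$ of its children are spent. If $n\le B/2$, then
\[
\bP(\tau\le n)\le\frac Bb\Big(\frac nB\Big)^b\le\frac{2n}{bB}\le\frac12,
\]
and so $\bE[\tau\wedge n]\ge n/2$. It follows that $\bE[\tau\wedge n]\ge B/4$ if $n>B/2$. In both cases $\bP(\tau\le n)\le\frac4B\bE[\tau\wedge n]$.

Sum this over the indices and over the vertices of each height. A spent arm has been pulled $N_x$ times, so $A_x\le(4/B)^mX_x/N_x$. By \eqref{m} and the choice of $m$,
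\[
(B/4)^mN_x\ge c_d\mu_x\sigma_x^{-d}R^{-7/d}\eps^{-2}\ge\theta_x .
\]

\emph{Other nodes.} Apply the same argument to phase $i$ of a run of $v$. Now condition on everything except the ranks $i,i+1,\dots$ in the ranking used by this run. The position $\tau$ of the child of rank $i$ in the order of completion is uniform on $[2P-i+1]$. Hence $\bP(\tau\le n)\le n/P\le\frac2P\bE[\tau\wedge n]$. A completed run needs $P$ ended phases or a completed run of an auxiliary child. Therefore
\[
A_v\le\frac2{P^2}\sum_{w\text{ main}}A_w+\sum_{z\text{ auxiliary}}A_z .
\]
A main child has $\theta_v=P^2\theta_w/2$. An auxiliary child of stage $k$ has
\[
\frac{\theta_z}{\theta_v}\ge\Big(\frac{\beta^{-d}}{24P^3}\Big)^{k+1}\ge1,
\]
because $\beta^{-d}\ge e^{\sqrt d/20}$ and $d$ is large. The claim follows by induction on the level.
\end{proof}

\begin{lemma}\label{lem:tv}
Averaged over the secret, the laws of the first $T$ steps of the MDP of Lemma~\ref{lem:mdp} and of the null process are at total variation distance $o(1)$.
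\end{lemma}

\begin{proof}
Replacing the MDP by the controlled process costs at most $4/T$. We then delete the three kinds of extra reward, one at a time. For the first two we use the chain rule for relative entropy and Pinsker's inequality. Bernoulli laws with means in $[1/4,3/4]$ that differ by $\Delta$ have relative entropy at most $6\Delta^2$.

\emph{Resets.} There are at most $R^5$ runs of leaves, so the expected time spent in resets is at most $R^{11}$. Deleting the terms $R^{-6}V_x$ costs relative entropy at most $6/R$.

\emph{Locks.} Once the terms $u_z\le\eps$ are deleted, the process does not depend on the keys. Averaged over the keys, the expected number of correct entries is then at most $T2^{-m^\circ}$. So the average relative entropy of this process with respect to the previous one is at most $6\eps^2T2^{-m^\circ}$. By \eqref{T}, this is at most $6/R$.

\emph{Arms.} Condition on the rankings and the partitions. The good vertices now affect only the rewards of pulls in real runs. For each leaf $x$, draw in advance a table of $N_x$ rewards per arm for its real run. The tables of different leaves are independent. The interaction is the same randomized function of the tables in both processes, so it suffices to compare the tables.

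Let $Y$ and $Y'$ be independent copies of the set of good arms of $x$. The chi-square divergence between the table, averaged over the good set, and a table of fair bits is
\[
\bE(1+\chi_0)^{|Y\cap Y'|}-1,\qquad\chi_0=(1+4u_x^2)^{N_x}-1\le1/b .
\]
Let $\chi_n$ be the same quantity for the subtree below a good vertex of height $n$. The two copies choose the same block with probability $b/B$, and otherwise have no good arm in common. By induction,
\[
\chi_n=\frac bB\big((1+\chi_{n-1})^b-1\big)\le\frac{2b^2}B\chi_{n-1}\le B^{-1/2}\chi_{n-1}.
\]
By \eqref{m}, $\chi_m\le R^{-d/4}$. Summed over the at most $R^4$ leaves, the total variation distance is at most $R^{4-d/8}=o(1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lb}}
\begin{proof}
Consider the null process. By Lemma~\ref{lem:long}, it avoids the terminal state until time $T$ with probability at least $9/10$. The expected time in resets is at most $R^{11}$ and $T\ge R^d$. So with probability $1-o(1)$, at most $T/2$ steps are spent in resets.

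Outside the resets and the terminal state, a jump step occurs at least once in every $C_d\log R$ steps. The sum $\sum_t(1/2-r_t)$ equals $\eps$ times the number of jump steps, plus a martingale of variance at most $T$. Since $\eps\ge R^{-2}$, we have $\sqrt T=o(\eps T/\log R)$. Hence, with probability at least $9/10-o(1)$,
\[
\sum_{t<T}\big(\tfrac12-r_t\big)\ge c_d\,\frac{\eps T}{\log R}.
\]

By Lemma~\ref{lem:tv}, the same event has probability at least $9/10-o(1)$ in the MDP, on average over the secret. So for some secret it has probability at least $1/2$. As $J^\star=1/2$, the left side is the regret.

Finally, $P/8=M/12800$, so $\theta=\eps^{-(d+3-\kappa)}$, where
\[
1-\kappa=\frac{1-\log(12800)/\log M-8/d}{1+3\log_2M/\sqrt d}.
\]
Thus $0<\kappa=O(1/\log d)$. By \eqref{T}, $\eps\ge c_dT^{-1/(d+3-\kappa)}$ and $\log R\le\log T$. For large $T$ the regret is therefore at least $T^{1-1/(d+3-2\kappa)}$, which proves the theorem.
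\end{proof}

\end{document}
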